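# Reduced Ordered Binary Decision Diagram with Implied Equations: Unique Factorization and Polynomial-Time Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**: A target language for knowledge compilation is especially useful when each theory has one representation in it, and that representation is the smallest one. Reduced ordered binary decision diagram (ROBDD) keeps these properties when implied literals are pulled out of its nodes. We show that they survive when the literals are replaced by arbitrary implied linear equations, and what remains is split into independent parts after a linear change of variables that respects the variable order. Negation is allowed throughout, and variables may be bits or words modulo powers of two. We call this language OBDD-*E*. A unique factorization theorem gives it a canonical subset ROBDD-*E* over each order. Our main result is a deterministic polytime algorithm that turns any OBDD-*E* into the equivalent ROBDD-*E*, which has the fewest decision nodes possible over that order. Over suitable orders, the $m\times m$ determinant modulo 2 and, with word variables, the middle bit of multiplication have polynomial size; the former needs DNNF size $2^{\Omega(m)}$. ROBDD-*E* supports equivalence, model counting and negation in polytime, but not clausal entailment or conditioning unless P = NP. With a SAT oracle, any formula can be compiled into it in expected time polynomial in the sizes of the input and the output.

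## 1 Introduction

Knowledge compilation translates a propositional theory once into a language in which later queries are cheap. Such languages are compared by their succinctness and by the operations they support [2]. ROBDD [3] has a further virtue: over a fixed variable order, every diagram can be reduced in polytime to a unique smallest one.

Lai, Liu and Wang [1] observed that ROBDD pays dearly for remembering facts that are already determined. They stored the implied literals at each node, obtained the canonical language ROBDD-∞, and showed that any OBDD with implied literals (OBDD-*L*) can be turned into it in polytime. This raises the question of how much implied structure can be pulled out of a diagram before canonicity and efficient minimization are lost.

Several partial answers exist. Conjunctions of parts with disjoint variables give the canonical ROBDD[∧] [4], and disjoint-support decompositions were used earlier in [5]. CCDD [6] adds implied literal equivalences and underlies a successful model counter, but we know of no canonical form for it. Parity constraints appear in affine decision trees [7], in one global transformation of an OBDD [8], and in logic synthesis [9]. Another line of work merges two nodes when a group element relates them. It includes variable flips (XBDD [12]), Pauli operators (LIMDD [10]) and controlled phases [11]; the last two have polytime normal forms.

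There is a natural limit to the question. Counting the solutions of constraints from a finite set of Boolean relations is #P-complete unless all the relations are affine [13]. So a language that counts models cannot store arbitrary systems of any stronger kind of constraint than linear equations. Equations, however, interact with decomposition. An equation can be solved for different variables, and two independent parts may mention the same variables. We show that these difficulties can be overcome, as follows.

1. We define OBDD-*E*, whose edges carry implied equations and decompositions in transformed variables. We prove that every satisfiable formula has a unique factorization into primes over a given order. This yields the canonical subset ROBDD-*E* (Section 2).

2. We give a deterministic polytime algorithm Reduce from OBDD-*E* to ROBDD-*E*, and show that its output has the fewest decision nodes over the given order (Proposition 6). The central step finds every hidden factor of a formula from the factors of its two branches.

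3. We show that, over the same order, ROBDD-*E* is at least as succinct as ROBDD-∞, ROBDD[∧], ordered CCDD and XBDD. It can be exponentially smaller than every DNNF. It can also be exponentially smaller than every ordered diagram that only merges nodes up to a permutation of assignments, whatever group and order that diagram uses. Over a fixed order, it is incomparable with FBDD (Section 3).

4. We place ROBDD-*E* in the knowledge compilation map (Section 4), and give a randomized output-polynomial compiler that uses a SAT oracle (Section 5). The price of equations is the loss of clausal entailment and conditioning.

Some of our tools are borrowed. Keeping the symmetry group of each node is an idea of [10], and the group algorithms follow [16, 17]. Proposition 1 is modelled on Kneser's proof that a lattice has a unique orthogonal decomposition [14]; an analogue for real random vectors is in [15]. For disjoint variables, extracting the common factors of two branches is done in [4].

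## 2 Reduced Ordered Binary Decision Diagram with Implied Equations

We identify a formula with its set of models. Solving an equation changes the variables, so we first describe a variable order without naming them.

**Definition 1.** A *space* of dimension $n$ is a finite abelian group $A$ with a chain of subgroups $A=A_0\supset A_1\supset\dots\supset A_n=\{0\}$, each of index 2 in the previous one. Subgroups and quotients of $A$ are spaces: intersect or project the chain and delete repetitions.

Boolean variables $x_1<\dots<x_n$ give the space $\mathbb F_2^n$, where $A_i$ consists of the assignments whose first $i$ bits are 0. The same rule makes any product of groups $\mathbb Z/2^m$ a space, provided that the bits of each word are ordered from the least significant one. Equations are then linear congruences between words.

An *affine map* on a coset $t+L$ has the form $x\mapsto\varphi(x-t)+c$ for a homomorphism $\varphi$, its *linear part*. Kernels and images of subgroups always refer to the linear part. An *isomorphism* of spaces is an affine bijection that maps chain to chain. For $T\subseteq A$ and $T'\subseteq A'$, let $\mathrm{Iso}(T,T')$ be the set of isomorphisms $A\to A'$ that map $T$ onto $T'$, and let $\mathrm{Aut}(T)=\mathrm{Iso}(T,T)$.

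The *halves* of $T$ are $T^0=T\cap A_1$ and $T^1=T\setminus A_1$, and its complement is $T^c=A\setminus T$. For nonempty $T$, $\mathrm{hull}(T)$ is the least coset containing $T$, that is, the solution set of all equations implied by $T$. The group of *periods* is $\mathrm{per}(T)=\{x:T+x=T\}$.

To encode a space, choose $a_i\in A_{i-1}\setminus A_i$. Each element is uniquely $\sum x_ia_i$ with bits $x_i$, and we store the bits of each $2a_i$. Two elements agree in their first $j$ bits iff they are congruent modulo $A_j$. Hermite and Smith normal forms [18] give subgroups, quotients, kernels and images in polytime. They also solve *linear systems*, in which each condition requires an integer combination of unknown elements to lie in a given coset.

**Definition 2.** A *factorization* of $T\subseteq A$ is a tuple $(H;\pi_1,\dots,\pi_k;S_1,\dots,S_k)$, $k\ge0$. Here $H$ is a coset of a subgroup $L$ of $A$, each $\pi_j$ is an affine map from $H$ to a nonzero space $B^j$, each *factor* $S_j$ is a subset of $B^j$, and

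$$T=\{x\in H:\ \pi_j(x)\in S_j\text{ for all }j\}.$$

The map $\pi=(\pi_1,\dots,\pi_k)$ must satisfy:

**(F)** $\pi$ maps $L$ onto $B^1\times\dots\times B^k$, and maps each $L\cap A_i$ onto a product of members of the chains of $B^1,\dots,B^k$.

So $H$ records implied equations, and (F) says that the factors are independent and respect the order. When $i$ increases by one, at most one term of the product shrinks. We always list the factors in the order in which their terms first shrink. Factorizations can be translated, and they obey two further rules.

**(R1)** A factorization of $S_j$ can be substituted for $S_j$: restrict $H$ to the preimage of its coset, and compose the maps. If that coset has the subgroup $L'$, the restriction replaces each term $B^j_r$ by $L'\cap B^j_r$, so (F) is preserved.

**(R2)** Let $K\subseteq A'$ be subgroups of $A$, with $T\subseteq A'$ and $K\subseteq\mathrm{per}(T)$. Factorizations of $T$ with $H\subseteq A'$ and $K\subseteq\ker\pi$ correspond exactly to factorizations of $T/K$ in $A'/K$. Indeed, $L\cap(A_i+K)=(L\cap A_i)+K$ has the same image as $L\cap A_i$.

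A *projection* is an endomorphism $e$ of the group $A$ with $e^2=e$. It is *ordered* if $eA_i\subseteq A_i$ for all $i$. A set $T$ *splits along* $e$ if $ex+(1-e)y\in T$ for all $x,y\in T$, that is, if $T=eT+(1-e)T$.

**Definition 3.** A nonempty $T\subseteq A$ is *essential* if $\mathrm{hull}(T)=A$ and $\mathrm{per}(T)=0$. It is *prime* if it is essential, $A\ne0$, and it splits along no ordered projection other than 0 and 1. It is *doubly prime* if both $T$ and $T^c$ are prime. A *prime factorization* is one whose factors are all prime.

Every prime has dimension at least 2.

**Example 1.** The formula $\bigwedge_i(x_i\leftrightarrow y_i)$ that motivates [1] is a coset, so it has a factorization with $k=0$. The formula

$$(x_1\vee x_2)\wedge((x_1\oplus x_3)\vee(x_2\oplus x_4))$$

implies no equation and has no decomposition into parts with disjoint variables. Yet it has two prime factors, both equal to the binary disjunction, with $\pi_1=(x_1,x_2)$ and $\pi_2=(x_1+x_3,x_2+x_4)$.

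**Proposition 1.** Let $T$ and $T'$ be essential, where $T'=T$ or $T'=T^c$. If $T$ splits along $e$ and $T'$ splits along $e'$, then $ee'=e'e$.

**Proof.** For a character $\chi$ of $A$, let $\mu(\chi)$ be the absolute value of its mean on $T$. If $\chi\ne1$, then $\mu(\chi)<1$, since otherwise $T$ lies in a coset of $\ker\chi$. Call $\chi\ne1$ *extremal* if $\mu(\chi)>0$ and $\chi$ is not a product of nontrivial characters with larger values of $\mu$.

By descending induction on $\mu$, each $\chi\ne1$ with $\mu(\chi)>0$ is a product of extremal characters. By Fourier inversion, an element on which all extremal characters equal 1 is therefore a period of $T$, and so it is 0. Thus the extremal characters separate the points of $A$.

For uniform $x\in T$, the elements $ex$ and $(1-e)x$ are independent. Hence

$$\mu(\chi)=\mu(\chi\circ e)\,\mu(\chi\circ(1-e)).$$

If $\chi$ is extremal, one of the two characters on the right must be trivial. So $\chi\circ e\in\{1,\chi\}$.

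Replacing $T$ by $T^c$ multiplies $\mu(\chi)$ by $|T|/|T^c|$ for every $\chi\ne1$. So $T$ and $T'$ have the same extremal characters, and $\chi\circ e'\in\{1,\chi\}$ for these as well. Then $\chi\circ ee'=\chi\circ e'e$ for all extremal $\chi$, which gives $ee'=e'e$. ■

**Proposition 2.** Every nonempty $T$ has a prime factorization. In each one, $H=\mathrm{hull}(T)$ and $\ker\pi=\mathrm{per}(T)$. Any two have the same number of factors and satisfy $\pi'_j=\alpha_j\pi_j$ for some $\alpha_j\in\mathrm{Iso}(S_j,S'_j)$.

**Proof.** A product of essential sets is essential, which gives the claims about $H$ and $\ker\pi$. After a translation and (R2), we may assume that $T$ is essential. The two parts of a splitting of an essential set are essential. So repeated splitting and (R1) give a prime factorization.

In any prime factorization $\pi$ is now bijective. By (F), the coordinate projections of the product pull back to ordered projections $e_1,\dots,e_k$ with sum 1. The set $T$ splits along each $e_j$, and $\pi_j$ identifies $e_jT\subseteq e_jA$ with $S_j$.

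Let the projections $e'_l$ come from a second prime factorization. They commute with the $e_j$ by Proposition 1. For $x,y\in T$,

$$e'_le_jx+(1-e'_l)e_jy=e_j\big(e'_lx+(1-e'_l)y\big)\in e_jT .$$

So $e_jT$ splits along the restriction of $e'_l$ to $e_jA$, which is ordered. Primality gives $e'_le_j\in\{0,e_j\}$, and symmetrically $e'_le_j\in\{0,e'_l\}$. Both families sum to 1, so they coincide. Their listings agree too, because $e_j$ is listed according to the least $i$ with $e_jA_i\ne e_jA$. ■

The next fact lets negation be added without ambiguity.

**Proposition 3.** If $\dim A\ge2$ and $\mathrm{per}(T)=0$, then $T$ or $T^c$ is prime.

**Proof.** Both sets are nonempty and have no nonzero period. Suppose that neither is prime. If both lie in proper cosets, then $T$ is a coset of a subgroup of index 2, and it has a nonzero period. So one of them, say $T$, is essential and splits along some $e\ne0,1$.

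Having no period, $T$ satisfies $eT\ne eA$ and $(1-e)T\ne(1-e)A$. So $T^c$ contains a coset of $\ker e$ and a coset of $eA$, and its hull is $A$. Thus $T^c$ is also essential, and it splits along some $e'\ne0,1$. By Proposition 1, $e$ and $e'$ commute.

Write $x=(x_1,x_2,x_3,x_4)$ for the components under $ee'$, $e(1-e')$, $(1-e)e'$ and $(1-e)(1-e')$. There are nonconstant predicates $X,Y,U,V$ with

$$x\in T\iff X(x_1,x_2)\wedge Y(x_3,x_4)\iff U(x_1,x_3)\vee V(x_2,x_4).$$

Choose points $p,q,r,s$ such that $U$ holds at $p$, $V$ holds at $q$, $X$ fails at $r$ and $Y$ fails at $s$. Then $Y(p_3,\cdot)$ and $X(\cdot,q_2)$ always hold, while $U(r_1,\cdot)$ and $V(\cdot,s_4)$ always fail. The point $(r_1,q_2,p_3,s_4)$ satisfies $X\wedge Y$ but not $U\vee V$, a contradiction. ■

We can now define the diagrams.

**Definition 4.** An *ordered binary decision diagram with implied equations* (OBDD-*E*) over $A$ is a DAG in which each node $v$ has a nonzero space and represents a subset $S(v)$ of it. A *label* is either $\bot$, which represents $\varnothing$, or a factorization whose factors $S(v_1),\dots,S(v_k)$ are given by arcs to the nodes $v_1,\dots,v_k$. There are two kinds of nodes.

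1. A *decision node* has two labels over its space, one for each half of the space. The coset of each label lies in its half. The node represents the union of the two sets.
2. A *negation node* has one label over its space, and represents the complement of its set.

The diagram represents the set of a *root label* over $A$, from which all nodes are reachable.

The size of a diagram is the length of its encoding. All its spaces have dimension at most $n=\dim A$, and each label has at most $n$ factors. The conditions of the definition can be checked in polytime.

**Proposition 4.** Given an OBDD-*E* for $T$ over a nonzero space, a label for either half of $T$ can be computed in polytime, adding only negation nodes.

**Proof.** This is trivial if the root label is $\bot$ or its coset $H$ lies in one half of $A$. Otherwise, if $\pi$ maps $L\cap A_1$ onto the whole product, replace $H$ by its half.

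In the remaining case only the first term of the product shrinks, so each half of $H$ is the preimage under $\pi_1$ of a half of $B^1$. By (R1), it suffices to find a label for a half of $S(v_1)$. A decision node already has one. For a negation node, recursively take the half of its label, translate it into $B^1_1$, and put a new negation node over it. If $B^1_1=0$, use a constant instead. The recursion follows a single path. ■

By Proposition 2, the coset $H$ and the kernels $M_j=\ker\pi_j$ of a prime factorization depend only on $T$. The *standard* prime factorization uses the maps $x\mapsto x-t+M_j$ onto $L/M_j$, where $t$ is the lexicographically least element of $H$. We encode subgroups by Hermite normal forms, and derive the encodings of quotients and maps from these by a fixed rule.

The *code* of an isomorphism $x\mapsto\varphi(x)+t$ is the string of the bits of $\varphi(a_n),\dots,\varphi(a_1),t$, in this order.

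**Definition 5.** The *reduced* OBDD-*E* (ROBDD-*E*) of $T\subseteq A$ is the diagram produced by Label($T$) in Figure 1, starting with no nodes.

```
procedure Label(T)
1:  if T = ∅ then return ⊥
2:  let (H; π1,…,πk; P1,…,Pk) be the standard prime factorization of T
3:  for j = 1 to k do
4:      if no node represents a set isomorphic to Pj then
5:          create a node v for Pj
6:          if Pj^c is not prime, or is isomorphic to S(u) for a decision node u
7:          then make v a negation node with Label(Pj^c)
8:          else make v a decision node with Label(Pj^0) and Label(Pj^1)
9:      let vj be the node whose set is isomorphic to Pj
10:     let αj be the element of Iso(Pj, S(vj)) with the least code
11: return (H; α1π1,…,αkπk; v1,…,vk)
```

Figure 1. The procedure Label

**Proposition 5.** Every $T\subseteq A$ is represented by exactly one ROBDD-*E*. If it has $N$ decision nodes, it has at most $n(2N+1)$ negation nodes. So its size is polynomial in $n$ and $N$.

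**Proof.** The prime factors of a set have smaller dimension than the set, unless the set is itself prime. Halves are never prime. If $P_j^c$ is prime on Line 7, the call finds the decision node $u$ and creates nothing. So the procedure terminates, and every arc leaving a node lowers the dimension, except for some arcs from a negation node to a decision node. The result is acyclic and represents $T$. Every step is determined by $T$ alone.

We claim that a negation node of dimension $d$ reaches at most $d-1$ negation nodes, itself included, without passing through a decision node. Its children that are negation nodes have dimensions below $d$, with sum at most $d$. As $d\ge2$, the claim follows by induction, whether there are no, one or several such children. So each of the $2N+1$ labels at the root and at the decision nodes accounts for at most $n$ negation nodes. ■

## 3 On the Succinctness of ROBDD-*E*

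We first show that ROBDD-*E* is the most succinct subset of OBDD-*E*, and then compare it with other languages. The following is our main result.

**Proposition 6.** There is a deterministic polytime algorithm Reduce that transforms any OBDD-*E* into the equivalent ROBDD-*E* over the same space. No equivalent OBDD-*E* over that space has fewer decision nodes.

The proof takes Sections 3.1–3.3.

### 3.1 Computing Isomorphisms

Let $\Gamma_s$ be the set of automorphisms of $A$ whose code agrees with that of the identity in the first $s$ bits. Each $\Gamma_s$ has one of two forms:

- the automorphisms whose linear part is trivial on $A_i$ and on $(A_{i-1}+A_j)/A_j$, for some $i$ and $j$;
- the translations by elements of $A_j$, for some $j$.

So each $\Gamma_s$ is a normal subgroup of $\mathrm{Aut}(A)$. Two isomorphisms $\gamma,\gamma':A\to A'$ agree in the first $s$ bits iff $\gamma^{-1}\gamma'\in\Gamma_s$. Hence each step of the series $\mathrm{Aut}(A)=\Gamma_0\supseteq\dots\supseteq\Gamma_{n^2+n}=1$ has index at most 2.

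A *table* of a subgroup $K$ holds one element $k_s\in K\cap(\Gamma_{s-1}\setminus\Gamma_s)$ for each $s$ where one exists. It generates $K$. To *sift* $g$, go through $s=1,2,\dots$ and replace $g$ by $gk_s^{-1}$ whenever $g\notin\Gamma_s$, failing if $k_s$ is missing. The first $s$ steps succeed iff $g\in K\Gamma_s$. A table also gives the least element of a coset $\gamma K$, since right multiplication by $k_s$ changes bit $s$ and no earlier bit.

A table is computed from generators as in [16]. Sift the generators, and sift $k_s^2$ and $k_sk_tk_s^{-1}$ for all entries with $t>s$. Whenever sifting fails, insert the current element. At most $n^2+n$ insertions occur. At the end, descending induction on $s$ shows that the ordered products of the entries of index at least $s$ form a group. So the table is complete.

We output a coset as one element together with generators of its subgroup.

**Proposition 7.** Suppose we are given generators of $G\le\mathrm{Aut}(A)$ and $K\le\mathrm{Aut}(B)$, an element $c\in\mathrm{Aut}(B)$, and a polytime computable homomorphism $\rho:G\to\mathrm{Aut}(B)$. Then $\{g\in G:\rho(g)\in cK\}$ can be computed in polytime. In particular, two cosets can be intersected in polytime.

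**Proof.** Use the series $\Gamma_s$ of $B$. The set $X_s=\rho^{-1}(cK\Gamma_s)$ is empty or a coset of $G_s=\rho^{-1}(K\Gamma_s)$. Membership in both is tested by sifting, and $X_0=G$.

The index of $G_s$ in $G_{s-1}$ is at most 2. If all generators of $G_{s-1}$ lie in $G_s$, we only test the representative $g$ of $X_{s-1}$. Otherwise take a generator $h\notin G_s$. If $X_s$ is nonempty, it contains $g$ or $gh$. Schreier's lemma with the transversal $\{1,h\}$ gives generators of $G_s$, which we replace by a table to keep their number bounded. The last $X_s$ is the required set. Taking $\rho$ to be the inclusion gives intersections. ■

Reduce keeps the primes that it has met in the following structure.

**Definition 6.** A *library* is a list of pairwise non-isomorphic primes, its *members*. A *description* of a set is $\bot$ if the set is empty, and otherwise a prime factorization whose factors are members. Each member $P$ is stored with its space, generators of $\mathrm{Aut}(P)$ and a description of $P^c$. A doubly prime member is also stored with descriptions of its halves.

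**Proposition 8.** $\mathrm{Iso}(T,T')$ can be computed in polytime from descriptions of $T\subseteq A$ and $T'\subseteq A'$. It can also be computed in polytime from descriptions of their halves.

**Proof.** If exactly one set is empty, the answer is empty. If both are, replace them by $A$ and $A'$. By Proposition 2, the answer is also empty unless $\dim A=\dim A'$, $|H|=|H'|$, and both descriptions list the same members $P_1,\dots,P_k$. In that case, an isomorphism $\gamma:A\to A'$ maps $T$ onto $T'$ iff $\gamma(H)=H'$ and $\pi'_j\gamma\in\mathrm{Aut}(P_j)\pi_j$ for all $j$.

First consider the isomorphisms $\gamma(x)=\varphi(x)+t$ that map $H$ onto $H'$ and each $\ker\pi_j$ onto $\ker\pi'_j$. They are the solutions of a linear system in the unknowns $t,\varphi(a_1),\dots,\varphi(a_n)$:

- $\varphi$ respects the relations that express each $2a_i$;
- $\varphi(a_i)\in a'_i+A'_i$ for all $i$, which says that $\varphi$ is bijective and preserves the chain;
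- $\gamma(h)\in H'$ for one fixed $h\in H$, $\varphi(L)\subseteq L'$, and $\varphi(\ker\pi_j)\subseteq\ker\pi'_j$ for all $j$.

The inclusions are equalities because the sizes agree. If there is a solution $\gamma_0$, the solutions form $\gamma_0G$, where $G$ is the group of solutions of the same system for $T'=T$. Prescribing the first $s$ bits of the code adds only linear conditions. So a table of $G$ is found by solving one system for each $s$.

Each $g\in G$ induces an automorphism $\rho_j(g)$ of the space of $P_j$ with $\pi_jg=\rho_j(g)\pi_j$. Likewise $\pi'_j\gamma_0=c_j\pi_j$ for an automorphism $c_j$. Then $\gamma_0g\in\mathrm{Iso}(T,T')$ iff $\rho_j(g)\in c_j^{-1}\mathrm{Aut}(P_j)$ for all $j$. Proposition 7 computes these $k$ sets and their intersection.

For the second claim, regard the halves as subsets of $A$ and $A'$. An isomorphism keeps or exchanges the halves of the space, so

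$$\mathrm{Iso}(T,T')=\bigcup_{b\in\{0,1\}}\mathrm{Iso}(T^0,T'^{\,b})\cap\mathrm{Iso}(T^1,T'^{\,1-b}).$$

This gives an element, if there is one. For $T'=T$, the group $\mathrm{Aut}(T)$ is generated by the term $b=0$ and any one element of the term $b=1$. ■

### 3.2 Factoring a Decision Node

The implied literals of a node come from intersecting those of its children. The next proposition does the same job for equations and factors. Here a common factor may appear in different coordinates in the two branches, and the coordinates that separate it have to be found.

**Proposition 9.** From descriptions of the halves of a nonempty $T\subseteq A$, a prime factorization of $T$ can be computed in polytime. All its factors are members, except for at most one, which is returned with descriptions of its halves.

**Proof.** If one half is empty, return the description of the other. Otherwise let $H^b$ be the coset in the description of $T^b$, and let $L^b\subseteq A_1$ be its subgroup. Compute $\mathrm{Aut}(T)$ by Proposition 8. Intersecting it with the translations gives $K=\mathrm{per}(T)$.

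*Step 1: equations and periods.* Suppose that $K\not\subseteq A_1$. Then $T=T^0+K$ and $K\cap A_1=\mathrm{per}(T^0)$. Extend the maps in the description of $T^0$ to $H^0+K$ by making them constant on cosets of $K$. They are well defined by Proposition 2, and (F) holds because $(L^0+K)\cap A_1=L^0$. This is a description of $T$.

Now suppose that $K\subseteq A_1$, so that $K\subseteq\mathrm{per}(T^b)$ for both $b$. Translate a point of $H^0$ to 0. Then $\mathrm{hull}(T)=\mathrm{hull}(H^0\cup H^1)$ is a subgroup, and we pass to its quotient by $K$. Halves correspond to halves, and their descriptions carry over by (R2). So we may assume that $T$ is essential.

*Step 2: a test for a common factor.* Fix points $t_b\in H^b$. Consider each pair of positions, one in each description, that hold the same member $Q$. Let $\sigma_0,\sigma_1$ be the maps at these positions, and let $M_b=\ker\sigma_b\subseteq L^b$. Let $C$ be the intersection of $L^0$, $L^1$ and the kernels of all other maps of both descriptions. The pair *passes* if the following hold.

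1. For $b=0,1$, the map $\beta_b(y)=\sigma_b(t_b+y)$ is an isomorphism from $C$ to the space of $Q$.
2. The sets $F_b=\beta_b^{-1}(Q)$ satisfy $F_1+c=F_0$ for some $c\in C$.
3. With $d=t_1-t_0-c$ and $D=M_0+M_1+\langle d\rangle$, we have $A=C\oplus D$, and the projection onto $C$ along $D$ is ordered.

Conditions 1 and 3 are checked by linear algebra. For condition 2, intersect $\mathrm{Iso}(F_1,F_0)$ with the translations. The element $c$ is unique because $Q$ has no period.

*Step 3: a passing pair gives a factor.* Let $R_b$ be the set of $x\in M_b$ such that $t_b+x$ satisfies the other factors of $T^b$. Condition 1 gives $L^b=M_b\oplus C$. The map $\sigma_b$ ignores $M_b$, and the other maps ignore $C$. Hence $T^b=t_b+R_b+F_b$, and by condition 2,

$$T=t_0+R+F_0,\qquad\text{where } R=R_0\cup(d+R_1)\subseteq D.$$

By condition 3, this is a factorization of $T$ with the factors $R$ and $Q$. So $R$ is essential in $D$. Since $M_b\subseteq A_1$ and $d\notin A_1$, the halves of $R$ are $R_0$ and $d+R_1$. To describe them, replace $Q$ by the single point $\sigma_b(t_b)$ using (R1), translate, and apply (R2). We then repeat Step 2 with $R$ in place of $T$.

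*Step 4: if $T$ is not prime, some pair passes.* Let $e$ be the projection belonging to the last factor in a prime factorization of $T$. There are at least two factors, and only the first shrinks at $A_1$. So $eA\subseteq A_1$. Put $Q_*=eT$ and $W=(1-e)T\subseteq\ker e$. Then $T^b=W^b+Q_*$.

A prime factorization of $W^b$, together with $Q_*$, is a prime factorization of $T^b$. By Proposition 2, the description of $T^b$ therefore contains a map $\sigma_b=\alpha_be$, where $\alpha_b$ is an isomorphism from $Q_*$ to a member. Members are pairwise non-isomorphic, so it is the same member for both $b$. We show that this pair passes.

The group $M_b$ is the subgroup of the coset $\mathrm{hull}(W^b)$. The other maps of $T^b$ have the common kernel $\mathrm{per}(W^b)\oplus eA$ in $L^b$. A common period of $W^0$ and $W^1$ is a period of $T$, so $C=eA$. This gives condition 1, with $F_b=Q_*-et_b$. Condition 2 then holds with $c=e(t_1-t_0)$.

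Finally, $d=(1-e)(t_1-t_0)$ is the difference of a point of $\mathrm{hull}(W^1)$ and a point of $\mathrm{hull}(W^0)$. So $D$ is the subgroup of $\mathrm{hull}(W)$, which is $\ker e$. This gives condition 3.

Each use of Step 3 lowers the dimension. When no pair passes, the current set is prime by Step 4, and it is the exceptional factor. ■

### 3.3 The Algorithm Reduce

**Proof of Proposition 6.** We use two functions that may extend the library.

*Complement* turns a description of $T\subseteq A$ into one of $T^c$. The case $T=\varnothing$ is trivial. Otherwise divide by $\mathrm{per}(T)$ using (R2). In dimension 0 or 1, the complement is empty or a point. In higher dimension, if $T$ is prime, it is isomorphic to a member, whose complement is stored.

If $T$ is not prime, then $T^c$ is prime by Proposition 3. Compare $T$ with the stored complements of all members by Proposition 8. A match gives an isomorphism from $T^c$ to a member. If there is none, add $T^c$ to the library, with the group $\mathrm{Aut}(T)$ and the complement $T$. Thus Complement adds at most one member, and never a doubly prime one.

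*Join*, in Figure 2, turns descriptions of the halves of $T$ into a description of $T$.

```
function Join(T)
1:  if both halves are empty then return ⊥
2:  factor T by Proposition 9
3:  if there is no exceptional factor then return this factorization
4:  let P be the exceptional factor
5:  describe the halves of P^c by two calls of Complement
6:  if P^c is prime then
7:      look for an isomorphism from P to a doubly prime member
8:      if there is none then add P, and add P^c unless it is isomorphic to P
9:  else describe P by Complement(Join(P^c))
10: substitute the description of P and return the result
```

Figure 2. The function Join

On Line 5, each half of $P\subseteq B$ is translated into $B_1$ and complemented there. Line 6 is decided by factoring $P^c$ with Proposition 9. The tests on Lines 7 and 8, and the group $\mathrm{Aut}(P)=\mathrm{Aut}(P^c)$, come from the second part of Proposition 8. If $P$ is isomorphic to no member, the same holds for $P^c$, because the complement of every member has a description. So the members stay pairwise non-isomorphic.

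On Line 9 the set $P^c$ is not prime, so the next exceptional factor has smaller dimension than $P$. The recursion is therefore a single chain of at most $n$ further calls. It adds $O(n)$ members, and only its last call can reach Line 8.

The first stage of Reduce starts with an empty library and visits the input bottom-up. A label is described by substituting the descriptions of its factors, or by $\bot$ if one of them is empty. A negation node is described by Complement, and a decision node by Join. Each node adds $O(n)$ members, and each description has at most $n$ factors. So this stage takes polytime.

The second stage runs Label on the description of the root. A description gives the standard prime factorization, together with an isomorphism from each factor $P_j$ to a member. The library then supplies descriptions of $P_j^c$ and, on Line 8 of Label, of the halves of $P_j$. Proposition 8 gives all isomorphism tests, and a table gives the least isomorphism. Different nodes correspond to different members, so this stage also takes polytime. By definition, its output is the ROBDD-*E*.

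It remains to count. Group the doubly prime members into classes up to isomorphism and complement. Only Join creates a class, and it creates at most one for each decision node of the input. By Lines 4 and 6 of Label, the decision nodes of the output belong to different classes. So the output has at most as many decision nodes as the input. All equivalent inputs give the same output, so this number is the minimum. ■

### 3.4 Comparison with Other Languages

Call a CCDD [6] *ordered* if each decision variable precedes all variables below it, and each literal equivalence eliminates the later of its two variables.

**Proposition 10.** Every OBDD-*L*, OBDD[∧], ordered CCDD and XBDD can be transformed in polytime into the ROBDD-*E* over the same order, with no increase in the number of decision nodes.

**Proof.** Working bottom-up, give each vertex a label over the space of the variables at or below it. Each of the following is a factorization: ignoring variables, fixing literals, equating variables to literals of earlier variables, flipping variables, and conjoining parts with disjoint variables. Constant parts are simplified away, and the factorizations compose by (R1). A decision vertex becomes a decision node, and a complement edge becomes a negation node. Now apply Reduce. ■

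In particular, equivalence of two CCDDs ordered by the same order is decidable in deterministic polytime.

The *restrictions of $T$ at level $i$* are the sets $(T-x)\cap A_i$ in the space $A_i$. Up to translation, they result from assigning the first $i$ bits.

**Proposition 11.**

(1) The set of nonsingular $m\times m$ matrices over $\mathbb F_2$, ordered row by row, has an ROBDD-*E* with at most $m(m+1)(m+2)/6$ decision nodes. Every DNNF for it has size $2^{\Omega(m)}$.

(2) Over $(\mathbb Z/2^m)^2$, with the bits of $x$ before those of $y$, the most significant bit of $xy\bmod 2^m$ has an ROBDD-*E* with at most $2m(m+2)$ decision nodes.

The function in (2) is the middle bit of multiplication, which needs FBDD size $\Omega(2^{m/4})$ [20]. The lower bound in (1) covers ROBDD-∞, ROBDD[∧], d-DNNF, SDD and the tree decision diagrams of [21].

**Proof.** By Proposition 6, any OBDD-*E* suffices for the upper bounds.

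(1) For $1\le j\le l\le r\le m$, the node $(r,j,l)$ decides the entry $x_{1l}$ of an $r\times r$ matrix. The earlier entries of row 1 are all zero if $j=l$. Otherwise they contain a single 1, in column $j$.

From $(r,l,l)$, the value 0 leads to $(r,l+1,l+1)$ and the value 1 leads to $(r,l,l+1)$. From $(r,j,l)$ with $j<l$, both values lead to $(r,j,l+1)$. For the value 1, the label adds column $j$ to column $l$. This adds earlier variables to later ones, so (F) holds.

Here $(r,r+1,r+1)$ stands for $\bot$. For $j\le r$, the triple $(r,j,r+1)$ stands for $(r-1,1,1)$ applied to the minor without row 1 and column $j$, or for *true* if $r=1$. Counting triples gives the bound.

The lower bound follows the argument of Jerrum and Snir [19]. Let $m\ge2$, and take a DNNF with $s$ gates of fan-in two. For each permutation matrix, choose a proof tree that it satisfies, keeping one child of each ∨-gate and both children of each ∧-gate. Setting exactly the positive literals of a proof tree to 1 gives a model. So the chosen tree has exactly $m$ positive literals. It therefore contains a gate $g$ with $k$ of them below it, for some $m/3\le k\le2m/3$.

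Suppose that two matrices give the same pair $(g,k)$. By decomposability, exchanging their subtrees at $g$ gives a proof tree with $m$ positive literals, which must again form a permutation matrix. So the two subtrees cover the same rows and columns. Each pair thus serves at most $k!(m-k)!$ matrices, and $sm\ge\min_k\binom mk\ge2^{m/3}$.

(2) One decision node for each isomorphism class of restrictions at each level below $2m$ is enough. For odd $u$, the map $(x,y)\mapsto(ux,u^{-1}y)$ is an automorphism of the function. So we need only the restrictions at points where $x$ is 0 or a power of 2. At a level $i\le m$, this leaves at most $m+1$ classes. At a later level, each such restriction is, up to translation, constant or a single bit of $y$. This leaves at most $m+2$ classes. ■

The next proposition shows that the gain from factorization cannot be obtained by merging nodes under a group of permutations, however large.

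**Proposition 12.** For each power of two $m$, there is a formula over $O(m^3)$ Boolean variables with these properties. Over one order, its ROBDD-*E* has at most $m^2+m$ decision nodes. Over every order, its restrictions at some level have at least $2^{m/4}$ different model counts.

**Proof.** The variables are a selector $s$ of $\log_2m$ bits, the bits $x_0,\dots,x_{m-1}$ and $y_0,\dots,y_{m-1}$, and blocks $Z_j$ of $(2m+1)j$ bits for $0\le j<m$. Let $g_j$ say that the binary number $x_0\cdots x_{m-1}$ exceeds $y_j\cdots y_{j+m-1}$, with indices modulo $m$. When $s$ has the value $j$, the formula requires $g_j$ and all bits of $Z_j$ to be true.

Over the order in which we listed the variables, first decide $s$. The bits of $Z_j$ become implied literals. If $g$ compares the positions after $i$, the two branches of $x_i$ are $\neg y_{i+j}\wedge g$ and $\neg(y_{i+j}\wedge\neg g)$. So each $g_j$ needs $m$ decision nodes.

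Now take any order, and a prefix containing exactly $m$ of the bits of $x$ and $y$. If $a$ of them belong to $x$, the prefix separates $a^2+(m-a)^2\ge m^2/2$ pairs $(x_i,y_l)$. So for some $j$ it separates at least $m/2$ pairs $(x_i,y_{i+j})$. Let the prefix bits of these pairs vary, and set the other prefix bits of $x$ and $y$ to 0. Let $p_l$ be the probability of $g_l$ under a uniform completion.

In $g_j$, a position is tied with probability 1 if both its bits are in the prefix, and with probability 1/2 otherwise. At a separated position, $x$ wins with probability 0 or 1/2, according to the varying bit. At any other position that probability is fixed. So $p_j$ is a constant plus an arbitrary subset sum of at least $m/2$ distinct powers of 1/2. It takes at least $2^{m/2}$ values.

Set the prefix bits of $s$ as in $j$, and the prefix bits of all blocks to 0. The model count is then a fixed positive multiple of

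$$\sum_{l\in J}2^{-(2m+1)l}p_l ,$$

where $J$ holds the indices that are consistent with the prefix of $s$ and whose blocks avoid the prefix. Each $2^{2m}p_l$ is an integer below $2^{2m+1}$. So if $j\in J$, the count determines $p_j$. If $j\notin J$, switching the prefix bits of $Z_j$ to 1 raises the count by a fixed positive multiple of $p_j$. In both cases two counts determine $p_j$, so there are at least $2^{m/4}$ counts. ■

Suppose that an ordered diagram obtains each nonzero restriction from a single node by permuting assignments, multiplying their values by nonzero weights, or complementing. Then each node accounts for at most two model counts at a level. So the diagram needs $2^{\Omega(m)}$ nodes for this formula, over every order. This applies to XBDD, to Pauli-LIMDD and to the controlled-phase families of [11].

The order still matters for ROBDD-*E*.

**Proposition 13.** Over Boolean variables, with its $2^k$ data bits ordered before its $k$ address bits, the multiplexer needs $2^{2^k-O(k^2)}$ decision nodes in any OBDD-*E*.

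**Proof.** Let a diagram have $N$ decision nodes. The first stage of Reduce creates at most $2N$ doubly prime members. By Proposition 4, any restriction can be represented by adding negation nodes only, and describing these adds no doubly prime member. So the doubly prime restrictions fall into at most $2N$ isomorphism classes.

Every subset of $\mathbb F_2^k$ is a restriction of the multiplexer. A set that is not prime lies in a hyperplane, has a nonzero period, or splits nontrivially. There are at most $2^{2^{k-1}+O(k^2)}$ such sets, so almost all subsets are doubly prime. An isomorphism class has at most $2^{k^2+k}$ elements, and the bound follows. ■

The multiplexer has an FBDD of linear size. Together with Proposition 11, this gives:

**Corollary 1.** Over a fixed order of Boolean variables, ROBDD-*E* is strictly more succinct than ROBDD-∞ and ROBDD[∧], and it is incomparable with FBDD, d-DNNF and DNNF.

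## 4 The Operations of ROBDD-*E*

We use the queries and transformations of [2]. The queries are consistency (CO), validity (VA), clausal entailment (CE), implicant (IM), equivalence (EQ), sentential entailment (SE), model counting (CT) and model enumeration (ME). The transformations are conditioning (CD), forgetting a set of variables or one variable (FO, SFO), unbounded and binary conjunction and disjunction, and negation. All arguments of an operation are over the same space.

Table 1. Polytime queries. √ marks a supported operation, and ∘ one that is unsupported unless P = NP. The rows for ROBDD-∞ in both tables are from [1, 4].

| | CO | VA | CE | IM | EQ | SE | CT | ME |
|---|---|---|---|---|---|---|---|---|
| ROBDD-∞ | √ | √ | √ | √ | √ | ∘ | √ | √ |
| ROBDD-*E* | √ | √ | ∘ | ∘ | √ | ∘ | √ | √ |

Table 2. Polytime transformations. • marks an operation known to be unsupported unconditionally.

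| | CD | FO | SFO | ∧C | ∧BC | ∨C | ∨BC | ¬C |
|---|---|---|---|---|---|---|---|---|
| ROBDD-∞ | √ | • | • | • | ∘ | • | • | • |
| ROBDD-*E* | ∘ | ∘ | ∘ | ∘ | ∘ | ∘ | ∘ | √ |

**Proposition 14.** The entries for ROBDD-*E* hold. Moreover, a diagram can be evaluated at an assignment in polytime, and the lexicographically first assignment on which two inequivalent diagrams differ can be found in polytime.

**Proof.** **CT**, **CO** and **VA**: By (F), a label has $|H|\prod_j|S_j|/|B^j|$ models. A decision node adds two counts, and a negation node subtracts one from the size of its space.

**EQ** and **¬C**: Equivalent ROBDDs-*E* are identical. To negate a diagram, add a negation node and call Reduce.

**ME** and the last two claims: Take halves by Proposition 4, and call Reduce after each step. The number of decision nodes never grows, so by Proposition 5 all restrictions have polynomial size. Following the bits of an assignment evaluates the diagram. Descending only into nonempty halves enumerates the models with polynomial delay. Descending into the first inequivalent pair of halves finds the first difference.

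**CE**: We separate occurrences of variables, as in [24]. Given a 3-CNF $\psi$, give each occurrence its own variable, and order these clause by clause. The resulting formula has an OBDD of linear size. For each two occurrences $z,z'$ of the same variable, add a later variable $y$ with the implied equation $y=z+z'$. This is an OBDD-*E*, which we reduce. It entails the clause formed by all the variables $y$ iff $\psi$ is unsatisfiable.

The remaining entries: A clause and a term have diagrams without decision nodes. So **SE** would decide **CE**. The same holds for **IM** with **¬C**, and for **CD** or **∧BC** with **CO**. De Morgan's law gives **∨BC**, and **∧C** and **∨C** follow. Forgetting a new first variable that selects between two diagrams computes their disjunction, which gives **SFO** and **FO**. ■

The proof for **CE** applies to every language that can absorb, in polytime, an OBDD together with equations defining later variables. So this loss does not come from our choice of normal form.

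Nor can the degree of the equations be raised. The gate equations of a circuit are quadratic, and each defines a variable from earlier ones. Append either $y=\textit{output}$ or $y=0$. The two systems are equivalent iff the circuit is unsatisfiable. So with quadratic equations, **EQ** is coNP-hard even without decision nodes.

## 5 Compiling Propositional Theory into ROBDD-*E*

The compilers of [1] call a SAT solver while branching on variables. A branching compiler for ROBDD-*E* would have to recognize transformed copies of subformulas that it has already seen. We avoid this by searching among the canonical diagrams themselves. Sampling hypotheses with an NP oracle goes back to [23]; here Proposition 14 turns it into a binary search.

Order the subsets of $A$ lexicographically by their truth tables. A *candidate* for $(s,lo,hi)$ is an ROBDD-*E* over $A$, of size at most $s$, that lies strictly between $lo$ and $hi$.

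```
procedure Build(ψ)
1:  for s = 1, 2, 4, … do
2:      lo ← −∞; hi ← +∞
3:      while there is a candidate for (s, lo, hi) do
4:          draw a uniformly random candidate w
5:          if w is equivalent to ψ then return w
6:          if w < ψ then lo ← w else hi ← w
```

Figure 3. The algorithm Build

**Proposition 15.** Given a space $A$, a formula or circuit $\psi$ over its bits, and a SAT oracle, Build returns the ROBDD-*E* of $\psi$. Its answer is always correct, and its expected time is polynomial in the sizes of the input and the output.

**Proof.** A string encodes an ROBDD-*E* iff it encodes an OBDD-*E* and Reduce leaves it unchanged. Two diagrams are compared in polytime by Proposition 14. So being a candidate is decidable in polytime, and Line 3 is an NP query.

For every NP relation, there is a probabilistic polytime algorithm with an NP oracle that fails with probability bounded away from 1 and otherwise outputs a uniformly random witness [22]. This implements Line 4. Lines 5 and 6 find the first assignment on which $w$ and $\psi$ differ, using at most $n+1$ NP queries.

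For each $s$ there are initially fewer than $2^{s+1}$ candidates. They represent different sets, so they are strictly ordered. With probability at least 1/2, a round either returns or removes at least a quarter of them. So the expected number of rounds is $O(s)$. Once $s$ reaches the size of the ROBDD-*E* of $\psi$, that diagram remains a candidate until it is returned. ■

## 6 Conclusions

Implied literals can be extended to arbitrary implied linear equations, together with negation and decomposition in order-respecting coordinates, without losing canonicity or polytime minimization. The reason is that formulas factor uniquely, and each decision creates at most one new doubly prime factor up to complement. The resulting language contains ROBDD-∞ and its ordered successors ROBDD[∧] and ordered CCDD. It represents some functions that are out of reach of DNNF, and others that are out of reach of merging under permutations. It keeps equivalence and counting and gains negation, while clausal entailment and conditioning become hard.

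These results are theoretical. We have not implemented the algorithms or optimized their polynomial bounds. Two questions remain open: whether Build can be made deterministic, and whether diagrams over different orders can be tested for equivalence in polytime.
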